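# Optimal Control of Neutral Functional-Differential Inclusions with State-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary optimality conditions for neutral systems in which past velocities are read at times that depend on the state. Throughout, the delays are positive and the delayed times increase at a rate bounded away from zero. For any number of delays, $C^2$ dynamics, a compact control set, a smooth cost, and convex or regular smooth endpoint constraints, we prove a maximum principle when the optimal control and the velocity history have finite $r$-variation for some $r<2$. The adjoint equation is of Young–Stieltjes type, with jumps at breaking points. The exponent is sharp: the principle fails for a problem with two delays, $C^\infty$ dynamics, and a $1/2$-Hölder optimal control. For one delay, no regularity of the optimal velocity is needed. In that case we obtain Euler–Lagrange and maximum conditions for nonconvex Lipschitzian inclusions, assuming that the velocity history is continuous, the initial delay is prescribed, and the final time is not an echo of the initial time.

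**Key words.** Optimal control, neutral functional-differential inclusions, state-dependent delays, maximum principle, Young integral.

**AMS subject classification.** 49K21, 34K40, 34K43, 49J52.

## 1. Introduction

We study the following problem (P): minimize

$$\varphi(x(a),x(b))\tag{1.1}$$

over Lipschitzian arcs $x:[a,b]\to\mathbb R^n$ such that

$$\begin{cases}\dot x(t)\in F\big(x(t),\dot x(\tau_1(t)),\dots,\dot x(\tau_k(t))\big)&\text{a.e. }t\in[a,b],\\ \tau_i(t)=\langle \ell_i,x(t)\rangle<t,&t\in[a,b],\\ \dot x(t):=c(t),&t<a,\end{cases}\tag{1.2}$$

$$(x(a),x(b))\in\Omega.\tag{1.3}$$

The vectors $\ell_i$ and the velocity history $c$ are given. We always assume that $\langle\ell_i,v\rangle\ge\rho_0>0$ for every possible velocity $v$.

The linear form of $\tau_i$ is a normalization. Time, a running cost, and smooth delayed times $t-\Delta_i(t,x(t))$ can be adjoined to the state. So can the delayed values $y=x\circ\tau_i$ of a Lipschitzian arc, since $\dot y=\dot\tau_i\,\dot x(\tau_i)$. Delayed controls are covered by adjoining a primitive of the control.

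Mordukhovich and Wang [14] obtained Euler–Lagrange and Hamiltonian conditions for the inclusion $\dot x(t)-A\dot x(t-\Delta)\in F$ with a constant delay, under relaxation stability. They distinguished this conventional form from the Hale form treated in [15]. The distinction is especially significant when the delay depends on the state. Then $\dot x(\tau)=(x\circ\tau)^{\textstyle\cdot}/\dot\tau$, and the denominator involves the unknown velocity. Equations of this kind go back to Driver's work on electrodynamics [8].

Maximum principles are known for neutral systems with prescribed delays (Kent [12], Melikov [13]) and for noncommensurate constant control delays (Boccia and Vinter [1]). Jiang, Mendico, Wei, Zeng, and Zheng [11] treat a state-dependent delay in the state, without delayed velocities. Clerget and Petit [7] showed that problems with input-dependent transport delays are nondifferentiable and studied a regularization. We know of no earlier maximum principle for (1.2).

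The obstacle is that linearizing $\dot x(\tau)$ produces the term $\ddot x(\tau)\,\delta\tau$. Even the classical uniqueness theory assumes Lipschitzian velocities and a compatibility condition at $a$; see [10]. Needle variations destroy this regularity, and optimal controls usually lack it. We determine how much regularity is needed on the scale of $r$-variation.

- **Several delays.** For smooth control systems satisfying (H1)–(H3) below, a maximum principle holds if the optimal control and $c$ have finite $r$-variation with $r<2$ (Theorem 5.1). This covers bounded variation and piecewise Hölder continuity with exponent above $1/2$. No convexity of velocity sets, relaxation stability, or commensurability is assumed.
- **Sharpness.** The principle is false for $r=2$, already with two delays (Theorem 5.3).
- **One delay.** Necessary conditions hold for nonconvex Lipschitzian inclusions and merely measurable optimal velocities. Here $c$ is continuous, $\tau(a)$ is prescribed, and no iterate of $\tau$ maps $b$ to $a$ (Theorem 5.4).

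For several delays we smooth the data and use limits of adjoint systems, in the spirit of Warga's derivate containers [18]. Young's inequality [19] gives bounds independent of the smoothing. A needle variation, together with all its later echoes, is represented as a forcing term that the delayed arguments do not record. This makes the final bounds independent of the number of needles.

Section 2 treats convergence of approximations, and Section 3 their adjoint systems. Section 4 gives necessary conditions for finitely many variations. The main results are in Section 5.

We write $A^*$ for the transpose and $\mathbb B$ for the closed unit ball. The symbols $N$ and $\partial$ denote the limiting normal cone and subdifferential [16]. For a function $y$ on an interval $I$, put

$$|y|_{r,I}:=\sup_{t_0<\dots<t_m\text{ in }I}\Big(\sum_j|y(t_{j+1})-y(t_j)|^r\Big)^{1/r},\qquad \|y\|_{r,I}:=\sup_I|y|+|y|_{r,I}.$$

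We omit $I$ when it is the whole domain.

## 2. Convergence of Approximations

Let $\bar x$ be an optimal solution to (P). In Sections 2–4 we assume the following.

**(H1)** There is a compact convex set $V\subset\mathbb R^n$ on which $\langle\ell_i,\cdot\rangle\ge\rho_0>0$ for all $i$. It contains the values of $c$ and the sets $F(x,w)$ for $w=(w_1,\dots,w_k)\in V^k$.

**(H2)** $F(x,w)=f(x,w,U)$, where $U$ is a compact subset of a Euclidean space. The mapping $f$ is of class $C^2$ and sends $\mathbb R^n\times V^k\times\operatorname{co}U$ into $V$.

**(H3)** $\varphi$ is of class $C^1$. Near $\bar X:=(\bar x(a),\bar x(b))$ one has $\Omega=\psi^{-1}(Q)$, where $Q$ is closed and convex and $\psi$ is a local $C^1$ diffeomorphism with $\psi(\bar X)=0$.

**(H4)** $\bar x$ is generated by a control $\bar u:[a,b]\to U$, and both $\bar u$ and $c$ have finite $r$-variation for some $r\in[1,2)$.

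Functions of finite $r$-variation have one-sided limits and at most countably many discontinuities. Bounds on $\|\cdot\|_r$ are preserved by products and Lipschitzian mappings. Neither mollification nor a monotone substitution increases $|\cdot|_r$, and $|y|^r_{r,I}$ is superadditive in $I$. A sequence bounded in $\|\cdot\|_r$ has a pointwise convergent subsequence (Helly's theorem [6]).

Young's inequality [19] with exponents $r$ and $2$ states, for $\omega\in C^1$ and $I=[s,t]$, that

$$\Big|\int_s^t\langle q,\dot\omega\rangle-\langle q(s),\omega(t)-\omega(s)\rangle\Big|\le C|q|_{r,I}|\omega|_{2,I}\le C|q|_{r,I}|\omega|_{r,I}^{r/2}(\operatorname{osc}_I\omega)^{1-r/2}.\tag{2.1}$$

We need a standard consequence.

**Lemma 2.1.** *Let $y$ be absolutely continuous on a compact interval and satisfy $\dot y=\sum_{j=1}^m(A_jy+b_j)\dot\omega_j$. Suppose that the $\omega_j$ are scalar $C^1$ functions and that $\|A_j\|_r,|\omega_j|_r\le M$. Then, for either endpoint $t_0$,*

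$$\|y\|_r\le C\Big(|y(t_0)|+\sum_j\|b_j\|_r\Big),$$

*where $C$ depends only on $M$, $r$, and the dimensions.*

**Proof.** By (2.1) and superadditivity, on every subinterval $J$ with an endpoint $s$ we have

$$|y|_{r,J}\le C_1\max_j|\omega_j|_{r,J}\Big(|y(s)|+|y|_{r,J}+\sum_j\|b_j\|_r\Big).$$

Superadditivity also allows us to split the interval into a bounded number of pieces on which $C_1\max_j|\omega_j|_{r,J}\le1/2$. Absorb $|y|_{r,J}$ on each piece and iterate. ∎

Put $Z:=\operatorname{co}U\times V\times[0,1]$ and

$$\Phi(x,w,z):=\chi f(x,w,u)+(1-\chi)v_0,\qquad z=(u,v_0,\chi)\in Z.$$

By *data* we mean $d=(x_a,z,e,g)$, where $x_a\in\mathbb R^n$ and the remaining entries are functions of finite $r$-variation such that:

- $z:(-\infty,b]\to Z$ has $\chi=0$ on $(-\infty,a)$;
- $0\le e(t)\le1$ and $g(t)\in e(t)V$ on $[a,b]$.

These restrictions are convex. Consider the system

$$\begin{cases}v(t)=\Phi(x(t),\omega(t),z(t)),\quad\omega_i:=v\circ\tau_i,\quad\tau_i(t):=\langle\ell_i,x(t)\rangle<t,\\ \dot x=(1-e)v+g\ \text{ a.e.},\qquad x(a)=x_a.\end{cases}\tag{2.2}$$

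The first line is required at every $t\in[a,b]$, and $v:=v_0$ for $t<a$. Notice that $\dot x\in V$.

Extend $\bar u$ and $c$ by constants, and let $\bar z:=(\bar u,c,1_{[a,b]})$. Then $\bar x$ solves (2.2) for $\bar d:=(\bar x(a),\bar z,0,0)$, with $\bar v=\dot{\bar x}$ a.e. Bars always refer to this solution. We write $d^j\to d$ if the initial points converge and the other entries converge in $L^1_{\rm loc}$.

**Theorem 2.2.** *System (2.2) has at most one solution on $[a,b]$. For this solution, $\|v\|_r$ is bounded in terms of $|x_a|$, $\|z\|_r$, and a positive lower bound for the delays. If $d$ has a solution and $d^j\to d$, then $d^j$ has a solution for large $j$. Moreover, $x^j\to x$ uniformly and $v^j\to v$ in $L^1[a,b]$.*

**Proof.** First consider the ordinary differential equation

$$\dot x=\Psi\big(x,\zeta_1(\langle\ell_1,x\rangle),\dots,\zeta_k(\langle\ell_k,x\rangle),\zeta_0(t)\big).\tag{2.3}$$

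Here $\Psi:=(1-e)\Phi+g$, $\zeta_0:=(z,e,g)$, and the given functions $\zeta_i:\mathbb R\to V$ have finite $r$-variation. Related discontinuous equations are studied in [2, 4], and the uniqueness argument below is Bressan's error estimate for Lipschitzian flows [3].

Mollify all the $\zeta_i$. With $\omega_i=\zeta_i\circ\tau_i$, the variational equation becomes

$$\dot\xi=\Psi_x\xi+\sum_i\frac{\langle\ell_i,\xi\rangle}{\langle\ell_i,\Psi\rangle}\Psi_{w_i}\dot\omega_i.$$

The $\tau_i$ are increasing, so Lemma 2.1 bounds $\xi$ independently of the mollification. Hence a subsequence of the flows converges locally uniformly to a locally Lipschitzian flow $X_{t,s}$.

Call $(t,x)$ regular if $\zeta_0$ is continuous at $t$ and every other $\zeta_i$ is continuous at $\langle\ell_i,x\rangle$. At such a point, $X_{t+s,t}x=x+s\Psi+o(s)$ as $s\downarrow0$. An arc with velocities in $V$ is at regular points except at countably many times. Thus the trajectories of $X$ solve (2.3). For any solution $y$, the Lipschitzian function $t\mapsto X_{T,t}y(t)$ has zero derivative a.e. This proves uniqueness for (2.3).

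Let $M:=\max_{i,\,v\in V}\langle\ell_i,v\rangle$. Suppose that (2.2) is solved up to $t_0$ and that $\tau_i(t_0)\le t_0-\Delta$ for all $i$. On $[t_0,t_0+\Delta/(2M)]$ the system has the form (2.3), with $\zeta_i$ the known part of $v$. Induction over these steps gives uniqueness and the bound on $\|v\|_r$.

For convergence, choose $\Delta$ so that the delays of $x$ are at least $2\Delta$, and assume the assertion up to $t_0$. For large $j$, the arcs $x^j$ exist on the next step and are equi-Lipschitzian. Let $y$ be a uniform limit of a subsequence. Since $\dot\tau_i^j\ge\rho_0$, approximation of $v$ in $L^1$ by continuous functions shows that $v^j\circ\tau_i^j\to v(\langle\ell_i,y\rangle)$ in $L^1$. Therefore $y$ solves the limiting equation (2.3), and $y=x$. The first line of (2.2) then gives $v^j\to v$ on this step. ∎

Write $\gamma_i:=\tau_i^{-1}$, defined on $[\tau_i(a),\tau_i(b)]$. The set $\Sigma$ of *breaking points* is the smallest set that contains the discontinuities of $\bar z$ and is closed under the $\bar\gamma_i$. In particular, $a\in\Sigma$. Let $\Sigma^*$ be the smallest set containing $\Sigma\cup\{b\}$ and closed under both the $\bar\gamma_i$ and the $\bar\tau_i$, wherever they are defined. Both sets are countable.

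A sequence $d^j\to\bar d$ is *approximating* if $\|z^j\|_r\le\|\bar z\|_r$, the norms $\|(e^j,g^j)\|_r$ are bounded, and for some $\delta_j\to0$,

$$z^j(t)\in\overline{\operatorname{co}}\{\bar z(s):|s-t|\le\delta_j\}\quad\text{for all }t.$$

**Lemma 2.3.** *For every $\varepsilon>0$ there are a finite set $D\subset\Sigma$ and $\delta>0$ with the following property. If a compact interval $J\subset(-\infty,b]$ has length at most $\delta$ and misses $D$, then*

$$\limsup_j|v^j(t^j)-\bar v(t')|\le\varepsilon$$

*for every approximating sequence, all $t^j\to t\in J$, and all $t'\in J$.*

**Proof.** Since $\bar z$ has finite $r$-variation, finitely many points divide its domain into open intervals of arbitrarily small oscillation. Put into $D$ those points at which $\bar z$ is discontinuous, and take $\delta$ smaller than the gaps. This proves the assertion with $z$ in place of $v$, and hence for $v$ when $J\subset(-\infty,a)$.

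Let $\Delta>0$ be a lower bound for the delays of $\bar x$. Assume the assertion for intervals in $(-\infty,t_0)$ and every $\varepsilon$. Put $a$ into $D$ and consider $J\subset(a,t_0+\Delta)$. Apply the assumption, with a smaller $\varepsilon$, to $\bar\tau_i(J)$ and $\tau_i^j(t^j)\to\bar\tau_i(t)$. Add the images of the corresponding finite set under the $\bar\gamma_i$ to $D$, and decrease $\delta$. The Lipschitz continuity of $\Phi$ on bounded sets completes the induction. ∎

Fix $D$ and $\delta$ for each $\varepsilon$, and call the intervals in Lemma 2.3 *$\varepsilon$-quiet*. If $t\in[a,b]\setminus\Sigma$, then no $\bar\tau_i(t)$ belongs to $\Sigma$. Consequently,

$$v^j(t^j)\to\bar v(t),\quad\omega^j(t^j)\to\bar\omega(t)\qquad\text{whenever }t^j\to t\in[a,b]\setminus\Sigma.\tag{2.4}$$

Taking $d^j=\bar d$ shows that $\bar v$ and $\bar\omega$ are continuous off $\Sigma$.

## 3. Generalized Differentiation of the Endpoint Mapping

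Call data *smooth* if $z,e,g$ are smooth and $\chi=0$ near $a$. By the method of steps, $v$ is then of class $C^1$. If the data are jointly smooth in $t$ and a parameter, then $(x,v)$ is jointly $C^1$.

Throughout, a composition $y\circ\gamma_i$ is set equal to zero for $t>\tau_i(b)$. Given $p_b\in\mathbb R^n$, the adjoint system for smooth data is

$$\begin{gathered}\pi=(1-e)p+\sum_iq_i\circ\gamma_i,\qquad q_i=\Phi_{w_i}^*\pi/\dot\tau_i,\\ p(t)+\sum_ih_i(t)\ell_i=p_b+\int_t^b\Phi_x^*\pi\,ds,\qquad h_i(t)=-\int_t^b\langle q_i,\dot\omega_i\rangle\,ds.\end{gathered}\tag{3.1}$$

Its *energy* is $E:=\langle p,\dot x\rangle+\sum_ih_i\circ\gamma_i$.

**Proposition 3.1.** *System (3.1) has a unique solution, linear in $p_b$, and*

$$\|(p,\pi,q,h)\|_r\le C|p_b|.\tag{3.2}$$

*Here $C$ depends only on upper bounds for $|x_a|$, $\|z\|_r$, $\|(e,g)\|_r$ and a positive lower bound for the delays. The energy is Lipschitzian, with*

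$$\dot E=\langle\pi,\Phi_z\dot z\rangle+\langle p,\dot g-\dot e\,v\rangle\quad\text{a.e.}\tag{3.3}$$

*If the data depend smoothly on $\mu$, with $z$ independent of $\mu$ before $a$, then*

$$\langle p_b,\partial_\mu x(b)\rangle=\langle p(a),\partial_\mu x_a\rangle+\int_a^b\big[\langle\pi,\Phi_z\partial_\mu z\rangle+\langle p,\partial_\mu g-v\,\partial_\mu e\rangle\big]dt.\tag{3.4}$$

**Proof.** Solve backward in steps shorter than the delays. On each step the $q_i\circ\gamma_i$ are known, and

$$\dot p=-\Phi_x^*\pi-\sum_i\langle q_i,\dot\omega_i\rangle\ell_i$$

is a linear equation covered by Lemma 2.1 and Theorem 2.2. Together with (2.1), this gives (3.2).

Since $h_i(b)=0$, the function $h_i\circ\gamma_i$ is Lipschitzian, with derivative $\langle q_i\circ\gamma_i,\dot v\rangle$. Hence

$$\dot E=\langle\dot p,\dot x\rangle+\langle\pi,\dot v\rangle+\langle p,\dot g-\dot e\,v\rangle.$$

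Also $\langle\dot p,\dot x\rangle=-\langle\pi,\Phi_x\dot x+\sum_i\Phi_{w_i}\dot\omega_i\rangle$. This proves (3.3).

For $\xi:=\partial_\mu x$ and $\eta:=\partial_\mu v$, differentiation of (2.2) gives

$$\eta=\Phi_x\xi+\sum_i\Phi_{w_i}\Big[\eta\circ\tau_i+\frac{\langle\ell_i,\xi\rangle}{\dot\tau_i}\dot\omega_i\Big]+\Phi_z\partial_\mu z,\qquad\dot\xi=(1-e)\eta+\partial_\mu g-v\,\partial_\mu e.$$

Thus $\frac d{dt}\langle p,\xi\rangle$ equals the integrand in (3.4) plus

$$\sum_i\big[\dot\tau_i\langle q_i,\eta\circ\tau_i\rangle-\langle q_i\circ\gamma_i,\eta\rangle\big].$$

Each bracket integrates to zero by substitution, because $\eta=0$ before $a$. ∎

We now describe the limiting adjoint systems. Evaluate the derivatives of $f$ along $(\bar x,\bar\omega,\bar u)$. For functions $p$ and $h=(h_1,\dots,h_k)$ on $[a,b]$, define $\pi$ and $q_i$ by backward recursion, and then define $E$:

$$\pi=p+\sum_iq_i\circ\bar\gamma_i,\qquad q_i=\frac{f_{w_i}^*\pi}{\langle\ell_i,\bar v\rangle},\qquad E=\langle p,\bar v\rangle+\sum_ih_i\circ\bar\gamma_i.\tag{3.5}$$

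**Definition 3.2.** We call $(p,h)$ an *adjoint pair with bound $K$* if the following hold.

(a) $\|(p,h)\|_r\le K$, $h(b)=0$, and

$$p(t)+\sum_ih_i(t)\ell_i=p(b)+\int_t^bf_x^*\pi\,ds,\qquad t\in[a,b].\tag{3.6}$$

(b) Fix any $i$ and $\varepsilon>0$. Let $[s_\nu,t_\nu]\subset[a,b]$ be finitely many nonoverlapping intervals whose images under $\bar\tau_i$ are $\varepsilon$-quiet. Then $|h_i(t_\nu)-h_i(s_\nu)|\le K\varepsilon^{1-r/2}$. If all their endpoints lie outside $\Sigma^*$, then also

$$\sum_\nu\big|h_i(t_\nu)-h_i(s_\nu)-\langle q_i(s_\nu),\bar\omega_i(t_\nu)-\bar\omega_i(s_\nu)\rangle\big|\le K\varepsilon^{1-r/2}.$$

By (b), $h_i$ is continuous at $t$ whenever $\bar\tau_i(t)\notin\Sigma$. Thus $p$ is continuous off $\Sigma$. Condition (b) is the precise meaning of the equation

$$dh_i=\langle q_i,d\bar\omega_i\rangle\quad\text{off }\bar\tau_i^{-1}(\Sigma).\tag{3.7}$$

On an interval missing $\bar\tau_i^{-1}(\Sigma)$, it says that $h_i$ is an indefinite Young integral. Even when $\Sigma$ is dense, it determines $h_i$ from $q_i$ and the jumps of $h_i$. Indeed, the difference of two candidates is continuous and has arbitrarily small variation off a finite set, so it is constant.

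Let $\mathcal M$ be the set of linear maps $p_b\mapsto(p,h)$ such that $p(b)=p_b$ and $(p,h)$ is an adjoint pair with bound $K|p_b|$. This set is convex. By Helly's theorem and dominated convergence, it is sequentially compact under pointwise convergence. The next proposition fixes $K$.

**Proposition 3.3.** *There is $K$, depending only on (P) and the reference solution, such that every approximating sequence of smooth data has the following properties.*

(i) *For each $p_b$, one has $(p^j,h^j)(t^j)-(p^j,h^j)(t)\to0$ whenever $t^j\to t\in[a,b]\setminus\Sigma$.*

(ii) *If $\|(e^j,g^j)\|_r\to0$, then a subsequence of the maps $p_b\mapsto(p^j,h^j)$ converges pointwise to an element of $\mathcal M$. Along it, $E^j\to E$ boundedly off $\Sigma^*$.*

**Proof.** Let $|p_b|\le1$. If $\bar\tau_i(I)$ is $\varepsilon$-quiet, then $\limsup_j\operatorname{osc}_I\omega_i^j\le2\varepsilon$. By (2.1) and (3.2),

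$$\operatorname{osc}_Ih_i^j\le C(\operatorname{osc}_I\omega_i^j)^{1-r/2}.\tag{3.8}$$

The functions $p^j+\sum_ih_i^j\ell_i$ are equi-Lipschitzian, so (i) follows.

In case (ii), we eventually have $\|(e^j,g^j)\|_r\le1$. The constants in (3.2) and (3.8) are then independent of the sequence. Extract a pointwise limit $(p,h)$ for each vector $p_b$ of a basis. By (i), (2.4), and backward induction in (3.1),

$$(\pi^j,q^j,E^j)(t^j)\to(\pi,q,E)(t)\quad\text{whenever }t^j\to t\notin\Sigma^*.$$

Here we use that $t\ne\bar\tau_i(b)$. Dominated convergence gives (3.6), and (3.8) gives the first estimate in (b). For the second, sum (2.1) over the intervals $I_\nu$, use

$$\sum_\nu|q_i^j|_{r,I_\nu}|\omega_i^j|_{r,I_\nu}^{r/2}\le|q_i^j|_r\,|\omega_i^j|_r^{r/2},$$

and pass to the limit. The last inequality follows from Cauchy–Schwarz and superadditivity. ∎

## 4. Necessary Optimality Conditions for Finitely Many Variations

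Fix $t\in[a,b]\setminus\Sigma^*$. For words $\alpha$ in the letters $1,\dots,k$, define the *echoes* of $t$ by

$$t_o:=t,\qquad t_{\alpha i}:=\bar\gamma_i(t_\alpha)\quad\text{if }t_\alpha<\bar\tau_i(b),$$

where $o$ is the empty word. Only finitely many words occur, and all echoes lie in $(a,b)\setminus\Sigma^*$.

Different words may give the same time. A *cluster* is a nonempty set $S$ of words with a common echo time $t_S$. The set $S/i:=\{\alpha:\alpha i\in S\}$ is either empty or a cluster at time $\bar\tau_i(t_S)$.

A *test at $t$* is a choice of $u_S\in U$ for every cluster. It determines velocities recursively:

$$v_S:=f(\bar x(t_S),w_1,\dots,w_k,u_S),\qquad w_i:=\begin{cases}v_{S/i},&S/i\ne\emptyset,\\ \bar\omega_i(t_S),&S/i=\emptyset.\end{cases}$$

Let $\Theta$ be the set of nonnegative weights $(\theta_S)$ satisfying

$$\theta_{\{o\}}=1,\qquad\sum_{S:\,S/i=S'}\langle\ell_i,v_S\rangle\theta_S=\theta_{S'}\tag{4.1}$$

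for every cluster $S'$ and every $i$ with $t_{S'}<\bar\tau_i(b)$. The weight $\theta_S$ represents the time during which exactly the echoes in $S$ are present, per unit width of the original needle.

The set $\Theta$ is a polytope, bounded uniformly because $\theta_S\le\theta_{S/i}/\rho_0$ when $S/i\neq\emptyset$. It is nonempty, since (4.1) has a solution supported on singletons. The *maximum condition* for the test is

$$\min_{\theta\in\Theta}\ \sum_S\theta_S\big\langle p(t_S),v_S-\bar v(t_S)\big\rangle\le0.\tag{4.2}$$

**Theorem 4.1.** *Assume (H1)–(H4). Take finitely many tests, no two of which share an echo time, and finitely many functions $\phi_l\in C_c^\infty(a,b)$. Then there are $\lambda\ge0$ and a pair $(p,h)$ in the range of an element of $\mathcal M$ such that*

$$\lambda+|p(b)|=1,\qquad(p(a),-p(b))\in\lambda\nabla\varphi(\bar X)+N(\bar X;\Omega),\tag{4.3}$$

*$\int_a^bE\dot\phi_l\,dt=0$ for all $l$, and (4.2) holds for the given tests.*

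**Proof.** Index the tests by $\nu$ and denote their times by $t^\nu$. Regard words from different tests as distinct, and let $\nu(S)$ be the test containing $S$. In this proof, $\Theta$ is the product of the polytopes of the tests.

*Step 1: varied trajectories.* Let $y=(\xi,\beta,\varepsilon)$ be small, with $\xi\in\mathbb R^n$, $\beta_l\in\mathbb R$, and $\varepsilon_\nu\ge0$. Put $\sigma_\beta(t):=t+\sum_l\beta_l\phi_l(t)$. For each test introduce markers that vanish before $a$ and satisfy

$$m_o=1_{[t^\nu,t^\nu+\varepsilon_\nu)},\qquad m_{\alpha i}=m_\alpha\circ\tau_i\quad\text{on }[a,b].$$

Start from $\bar x(a)+\xi$ and use the control

$$u=\sum_S\Pi_Su_S+\Big(1-\sum_S\Pi_S\Big)\bar u\circ\sigma_\beta,\qquad\Pi_S:=\prod_{\alpha\in S}m_\alpha\prod_{\alpha\notin S}(1-m_\alpha).$$

This is a convex combination for markers in $[0,1]$. The actual markers equal $0$ or $1$, so $u\in U$.

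Regard the markers as velocities of additional coordinates, and the functions $m_o$ as additional components of $z$. The proof of Theorem 2.2 uses only that $\Phi$ is $C^2$ and maps $\mathbb R^n\times V^k\times Z$ into $V$, with $V,Z$ compact and convex. It therefore applies to this enlarged system. We obtain trajectories $x_y$ of (1.2), with velocities $v_y$ uniformly bounded in $\|\cdot\|_r$. Both $x_y$ and the measures of the sets $T_S:=\{\Pi_S=1\}$ depend continuously on $y$.

As $y\to0$, the set $\{m_\alpha=1\}$ is an interval of length $O(\varepsilon_\nu)$ shrinking to $t_\alpha$. Hence, for small $y$, the words marked at any instant form a cluster or the empty set. If $t_{S'}<\bar\tau_i(b)$, then $\tau_i$ maps $\bigcup_{S/i=S'}T_S$ onto $T_{S'}$. Otherwise $T_{S'}$ misses the range of $\tau_i$. In particular, with $T:=\bigcup_ST_S$, the relation $s\notin T$ implies $\tau_i(s)\notin T$.

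Define $v$ by the first line of (2.2), along $x_y$ and with $z=\bar z\circ\sigma_\beta$. Induction over steps gives $v=v_y$ off $T$. Thus $(x_y,v)$ solves the original system (2.2) with data

$$d_y=(\bar x(a)+\xi,\ \bar z\circ\sigma_\beta,\ G),\qquad G=(e,g):=(1_T,1_Tv_y).$$

These data are approximating as $y\to0$. By (2.4) and induction over clusters, $v_y\to v_S$ uniformly on $T_S$. Integration of $\dot\tau_i$ gives

$$\sum_{S/i=S'}\int_{T_S}\langle\ell_i,v_y\rangle\,dt=|T_{S'}|\quad\text{if }t_{S'}<\bar\tau_i(b),$$

and $|T_{\{o\}}|=\varepsilon_\nu$. For each test with $\varepsilon_\nu>0$, the ratios $|T_S|/\varepsilon_\nu$ are therefore bounded, and their limit points satisfy (4.1). Consequently,

$$\min_{\theta\in\Theta}\max_S\big|\,|T_S|-\varepsilon_{\nu(S)}\theta_S\big|=o(|y|).\tag{4.4}$$

*Step 2: expansion of the endpoint.* Each element of $\mathcal M$ defines a matrix $\Lambda$ by

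$$\langle p_b,\Lambda(\xi,\beta,\kappa)\rangle=\langle p(a),\xi\rangle-\sum_l\beta_l\int_a^bE\dot\phi_l\,dt+\sum_S\kappa_S\langle p(t_S),v_S-\bar v(t_S)\rangle.\tag{4.5}$$

These matrices form a compact convex set $\mathcal L$. We claim that

$$\min_{\Lambda\in\mathcal L}\big|x_y(b)-\bar x(b)-\Lambda\big(\xi,\beta,(|T_S|)_S\big)\big|=o(|y|).\tag{4.6}$$

Let a subscript $\delta$ denote mollification at scale $\delta$, using a fixed smooth probability density supported in $[1,2]$. Put $\eta:=|y|^{1/2}$. For $\mu\in[0,1]$ consider the smooth data

$$\begin{aligned}d'_\mu&:=\big(\bar x(a)+\mu\xi,\ \bar z_\delta\circ\sigma_{\mu\beta},\ \mu G_\eta\big),\\ d''_\mu&:=\big(\bar x(a)+\xi,\ \bar z_\delta\circ\sigma_\beta,\ (1-\mu)G_\eta+\mu G_\delta\big).\end{aligned}$$

Then $d'_1=d''_0$. By Theorem 2.2 we can choose $\delta=\delta(y)\le|y|$ so that the endpoints for $d'_0$ and $d''_1$ are within $|y|^2$ of $\bar x(b)$ and $x_y(b)$, respectively. Along any sequences $y^j\to0$ and $\mu_j\in[0,1]$, both families are approximating. Thus their solutions exist for small $y$, and the estimates below are uniform in $\mu$.

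Along $d''_\mu$, the right-hand side of (3.4) is

$$\int_a^b\big\langle p,\,g_\delta-g_\eta-(e_\delta-e_\eta)v\big\rangle\,dt.$$

The function $G_\delta-G_\eta$ has $L^1$ norm $O(|y|)$. It is supported in shrinking neighborhoods of the echo times and has zero integral on each. The oscillations of $p$ and $v$ there tend to zero, by Proposition 3.3(i) and (2.4). The integral is therefore $o(|y|)$.

Along $d'_\mu$, with $\phi:=\sum_l\beta_l\phi_l$, the right-hand side of (3.4) is

$$\langle p(a),\xi\rangle+\int_a^b\langle\pi,\Phi_z\dot z\rangle\frac{\phi}{\dot\sigma_{\mu\beta}}\,dt+\int_a^b\langle p,g_\eta-e_\eta v\rangle\,dt.$$

The last integral equals $\sum_S|T_S|\langle p(t_S),v_S-\bar v(t_S)\rangle+o(|y|)$. The supremum and total variation of $G_\eta$ are $O(|y|^{1/2})$. Hence (3.3) and integration by parts show that the first integral equals $-\int_a^bE\dot\phi\,dt+o(|y|)$.

We have obtained expression (4.5) for the smooth adjoint system. By Proposition 3.3(ii), its matrix is within $o(1)$ of $\mathcal L$. Integration in $\mu$ and convexity of $\mathcal L$ prove (4.6).

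*Step 3: multipliers.* Let $\mathcal C$ be the compact convex set of points $\mathbf y=(y,s,s')$ with $|y|\le1$, $\varepsilon\ge0$, $s\in[0,1]$, and $s'\in Q\cap\mathbb B$. Write $X_y:=(x_y(a),x_y(b))$. For small $\rho>0$, the continuous mapping

$$\Gamma_\rho(\mathbf y):=\Big(\frac{\varphi(X_{\rho y})-\varphi(\bar X)}\rho+s+\rho,\ \frac{\psi(X_{\rho y})}\rho-s'\Big)$$

has no zero on $\mathcal C$, since a zero would give a feasible arc of smaller cost. For $(\Lambda,\theta)\in\mathcal L\times\Theta$ define the linear map

$$A_{\Lambda,\theta}\mathbf y:=\big(\langle\nabla\varphi(\bar X),Y\rangle+s,\ \nabla\psi(\bar X)Y-s'\big),\qquad Y:=\big(\xi,\Lambda(\xi,\beta,(\varepsilon_{\nu(S)}\theta_S)_S)\big).$$

To each $(\mathbf y,\zeta,\Lambda,\theta)\in\mathcal C\times\mathbb B\times\mathcal L\times\Theta$ assign the product of four sets:

- the minimizers of $\langle\zeta,A_{\Lambda,\theta}\,\cdot\rangle$ on $\mathcal C$;
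- the maximizers of $\langle\cdot,\Gamma_\rho(\mathbf y)\rangle$ on $\mathbb B$;
- the minimizers in (4.6) for the parameter $\rho y$;
- the minimizers in (4.4) for the parameter $\rho y$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There $|\zeta|=1$, and (4.4) and (4.6) give

$$\min_{\mathcal C}\langle\zeta,A_{\Lambda,\theta}\,\cdot\rangle=\langle\zeta,\Gamma_\rho(\mathbf y)\rangle+o(1)\ge o(1).$$

Letting $\rho\to0$ along a subsequence, we find $\zeta=(\lambda,\zeta')$ of norm one and $(\Lambda,\theta)$ such that $\langle\zeta,A_{\Lambda,\theta}\,\cdot\rangle\ge0$ on $\mathcal C$.

Varying $s$ and $s'$ gives $\lambda\ge0$ and $\zeta'\in N(0;Q)$. Put

$$(p_a,-p_b):=\lambda\nabla\varphi(\bar X)+\nabla\psi(\bar X)^*\zeta',$$

and apply to $p_b$ an element of $\mathcal M$ that represents $\Lambda$. By (4.5), varying $\xi$ gives $p(a)=p_a$, varying $\beta$ gives $\int E\dot\phi_l=0$, and varying $\varepsilon$ gives (4.2). If $\lambda=0$ and $p_b=0$, then $p=0$ by linearity. This forces $\zeta'=0$, a contradiction. Rescaling yields (4.3). ∎

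## 5. Necessary Optimality Conditions for Neutral Inclusions

We now obtain a single adjoint pair for all variations.

**Theorem 5.1 (maximum principle).** *Let $\bar x$ be an optimal solution to (P) under (H1)–(H4). Then there exist $\lambda\ge0$ and functions $p,\pi,q_i,h_i$ of finite $r$-variation with the following properties.*

1. *The nontriviality and transversality conditions (4.3) hold.*
2. *The adjoint equations (3.5)–(3.7) hold in the sense of Definition 3.2.*
3. *The energy $\langle p,\bar v\rangle+\sum_ih_i\circ\bar\gamma_i$ is constant on $[a,b]\setminus\Sigma^*$.*
4. *For all but countably many $t\in[a,b]$, the maximum condition (4.2) holds for every test at $t$.*

**Proof.** Classify the points of $[a,b]\setminus\Sigma^*$ according to which words occur and which of them have equal echo times. There are finitely many classes. The tests over one class form a separable metric space, with coordinates $(t,(u_S))$.

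Choose a countable base in each such space, and enumerate the basic open sets that involve infinitely many times $t$. Select a test from each of them successively, sharing no echo time with the earlier selections. This is possible because each step excludes only finitely many times. The closure of the selected tests contains every test whose time is not isolated in its class. Only countably many times are isolated.

Choose also $\phi_l\in C_c^\infty(a,b)$ whose derivatives are dense among the $L^1$ functions of mean zero. Apply Theorem 4.1 to the first $m$ tests and functions. The set $\mathcal M$ does not depend on $m$. Its compactness gives a limit satisfying assertions 1 and 2, all the identities $\int E\dot\phi_l=0$, and (4.2) for all selected tests. Since $E$ is continuous off $\Sigma^*$, assertion 3 follows.

Within a class, $t_S$, $v_S$, $\bar v(t_S)$, and $p(t_S)$ depend continuously on the test. The weights are uniformly bounded, and their limits satisfy (4.1). Thus (4.2) extends to the closure of the selected tests, which proves assertion 4. ∎

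The jumps of $h$ are multipliers attached to the breaking points. Suppose that $t\in(a,b)$ and exactly one of the points $\bar\tau_i(t)$ lies in $\Sigma$. Then assertion 3 determines $h_i(t+)-h_i(t-)$ from later values, because $\langle\ell_i,\bar v(t-)\rangle>0$. If several of these points lie in $\Sigma$, it gives one linear relation among the corresponding jumps.

**Corollary 5.2.** *In Theorem 5.1, the following hold for all but countably many $t$.*

(i) *If the echoes of $t$ are distinct, then for every test*

$$\sum_\alpha\theta_\alpha\langle p(t_\alpha),v_\alpha-\bar v(t_\alpha)\rangle\le0,\qquad\theta_o=1,\quad\theta_{\alpha i}=\frac{\theta_\alpha}{\langle\ell_i,v_{\alpha i}\rangle}.$$

(ii) *If $U$ is convex, then $\langle f_u^*\pi(t),u-\bar u(t)\rangle\le0$ for all $u\in U$.*

(iii) *If $f=\sum_iA_iw_i+f_0(x,u)$ and the rates $\langle\ell_i,f\rangle$ are independent of $(w,u)$, then $\bar u(t)$ maximizes $\langle\pi(t),f_0(\bar x(t),\cdot)\rangle$ on $U$.*

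**Proof.** In (i), all clusters are singletons and (4.1) has a unique solution.

For the other assertions, take $u_S=\bar u(t_S)$ for $S\ne\{o\}$. Let $\theta\in\Theta$ and put $\kappa(s):=\sum_{t_S=s}\theta_S(v_S-\bar v(s))$. Taylor's formula and (4.1) give, at every echo $s\ne t$,

$$\kappa(s)=\sum_i\frac{f_{w_i}\,\kappa(\bar\tau_i(s))}{\langle\ell_i,\bar v(s)\rangle}+O(|\kappa(t)|^2).$$

By (3.5), the sum in (4.2) equals $\langle\pi(t),\kappa(t)\rangle+O(|\kappa(t)|^2)$. Letting $u_{\{o\}}$ tend to $\bar u(t)$ along a segment proves (ii). In case (iii), the remainders vanish. ∎

Assertion (iii) is a maximum condition of the type found in [14]. With state-dependent delays, the width of an echo depends on its amplitude, which produces the quotients in (i).

Next we show that (H4) cannot be extended to $r=2$. The failure does not depend on how the integral in (3.7) is interpreted.

**Theorem 5.3 (sharpness).** *There is a problem satisfying (H1)–(H3) with two delays, constant $c$, convex $U$, control-affine $C^\infty$ dynamics, a fixed initial point, and a free terminal point, with the following properties.*

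- *It has an optimal control that is Hölder continuous with exponent $1/2$, and hence has finite $2$-variation.*
- *There is an interval such that, for every $\lambda\ge0$ and bounded measurable $(p,h)$ satisfying (3.5), (3.6), and (4.3), condition (4.2) fails for some test at every point of the interval outside $\Sigma^*$.*

**Proof.** The Weierstrass function

$$W(t):=\sum_{j\ge0}2^{-j/2}\exp(2\pi\mathrm i\,2^jt)$$

is $1$-periodic and $1/2$-Hölder. It satisfies $|W|\le4$ and $W(t/2)=\exp(\pi\mathrm it)+2^{-1/2}W(t)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ for $t\le2$ and to $0$ for $t\ge3$. Choose a smooth $\eta\ge0$ supported in $(0,4)$ with $\sum_{j\in\mathbb Z}\eta(t+2j)=1$.

On $[a,b]=[1,33/2]$ use the state $(x_1,x_2,x_3,y)\in\mathbb R^3\times\mathbb C$, with initial value $(0,\frac12,0,0)$ and history $c=(1,\frac12,0,0)$. Put $\tau_i=x_i$ and $w_i=\dot y(\tau_i)$ for $i=1,2$. With $t=x_1+1$, the dynamics are

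$$\begin{aligned}\dot x_1&=1,\qquad\dot x_2=\tfrac12+\tfrac12\eta(t-8)u_1,\qquad\dot y=\chi(t)u_0+(1-\chi(t))w_1,\\ \dot x_3&=30\,\eta(t-4)\big|w_2-\exp(\pi\mathrm it)-2^{-1/2}w_1\big|^2\\&\quad+[\eta(t-12)-\eta(t-4)]\operatorname{Im}(\overline{w_1}\,w_2)-\tfrac12\eta(t-8)u_2.\end{aligned}$$

Here the overline denotes complex conjugation. We minimize $x_3(b)$ subject to

$$|u_0|\le4,\qquad0\le u_1\le\varepsilon_0,\qquad0\le u_2\le G(u_1),$$

where $G(s):=s\sqrt{\log(1/s)}$, $G(0):=0$, and $\varepsilon_0<1$ is chosen below. The function $G$ is concave, so $U$ is convex. Assumptions (H1) and (H2) hold with $V=\{1\}\times[\frac12,1]\times[-M,M]\times4\mathbb B$ for large $M$.

For every trajectory, $\dot y$ agrees a.e. on $[2,b]$ with a $1$-periodic function $w$. Also $\tau_2=t/2$ for $t\le8$ and $\tau_2=t/2+\varepsilon$ for $t\ge12$, where

$$\varepsilon:=\tfrac12\int\eta(t-8)u_1\,dt\in[0,\varepsilon_0].$$

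Put $d:=w-W$, write $\|d\|$ for its $L^2(0,1)$ norm, and define

$$B(w,w'):=\operatorname{Im}\int_0^2\overline{w(t)}\,\big[w'(t/2+\varepsilon)-w'(t/2)\big]dt.$$

Periodicity and Jensen's inequality give

$$x_3(b)\ge30\int_0^2\big|d(t/2)-2^{-1/2}d(t)\big|^2dt+B(w,w)-G(\varepsilon).$$

The first term is at least $30(\sqrt2-1)^2\|d\|^2\ge5\|d\|^2$. In particular, $x_3(b)\ge0$ if $\varepsilon=0$.

For $\varepsilon>0$, orthogonality yields

$$B(W,W)=2\sqrt2\sum_{j\ge1}2^{-j}\sin(2\pi2^j\varepsilon)\ge\varepsilon\log(1/\varepsilon)-C\varepsilon.$$

Indeed, each summand with $2^j\varepsilon\le1/4$ is at least $4\varepsilon$, and the remaining summands total at least $-8\varepsilon$. Furthermore,

$$|B(d,d)|\le4\|d\|^2,\qquad|B(d,W)|+|B(W,d)|\le C\sqrt\varepsilon\,\|d\|.$$

For $B(W,d)$, substitute $t\mapsto t-2\varepsilon$ to move the shift onto $W$. Combining these estimates gives

$$x_3(b)\ge\varepsilon\Big[\log(1/\varepsilon)-\sqrt{\log(1/\varepsilon)}-C'\Big]$$

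with an absolute constant $C'$. This is positive if $\varepsilon_0$ is small. The control $\bar u=(W,0,0)$ has cost zero and is therefore optimal.

Suppose that (3.5), (3.6), and (4.3) hold. The terminal point is free, so $\lambda>0$. Neither $f$ nor the delayed times depend on $x_3$, so $p_3\equiv-\lambda$, whatever $h$ may be.

At $t\notin\Sigma^*$ with $\eta(t-8)>0$, take a test that changes only $(u_1,u_2)$ and only at $t$. The system reads no delayed velocity other than $\dot y$. Thus $v_S=\bar v(t_S)$ for $S\ne\{o\}$, and (4.2) becomes

$$p_2(t)u_1+\lambda u_2\le0.$$

This fails for $u_2=G(u_1)$ and small $u_1>0$, since $G(s)/s\to\infty$ as $s\downarrow0$. ∎

The example compares two shifted readings of one rough signal. With a single delay, such relative shifts can be removed by a change of time. The energy identity then determines $h$, and the Young integral is unnecessary.

Let $k=1$ and drop the index $i$. For $s\in(\bar\tau(a),a)$, let $t_0:=s$ and let $t_j:=\bar\gamma^j(s)$, $1\le j\le J$, be all its successive echoes. A *chain from $s$* is a sequence

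$$v_0=c(s),\qquad v_j\in F(\bar x(t_j),v_{j-1}),$$

with weights $\theta_0:=1$ and $\theta_j:=\theta_{j-1}/\langle\ell,v_j\rangle$. Write $\bar v_j:=\dot{\bar x}(t_j)$.

**Theorem 5.4 (one delay).** *Let $k=1$ and let $\bar x$ be an optimal solution to (P) under (H1). Suppose that:*

- *$F:\mathbb R^{2n}\rightrightarrows V$ is Lipschitzian with nonempty compact values;*
- *$c$ is continuous, $\varphi$ is locally Lipschitzian, and $\Omega$ is closed;*
- *$\langle\ell,x(a)\rangle$ has a fixed value $a_0$ on $\Omega$;*
- *$s^*:=\bar\tau^m(b)$ lies in $(a_0,a)$ for some $m\ge1$.*

*Then there are $\lambda\ge0$, $\kappa\in\mathbb R$, and an absolutely continuous $P:[a,b]\to\mathbb R^n$ with $(\lambda,P)\ne0$ and*

$$(P(a),-P(b))\in\lambda\partial\varphi(\bar X)+N(\bar X;\Omega)$$

*such that the following hold. Define $p$ and $h$ a.e. by the backward recursion*

$$p=P-h\ell,\qquad\langle p,\dot{\bar x}\rangle+h\circ\bar\gamma=\kappa.\tag{5.1}$$

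*For a.e. $s\in(a_0,a)$, every chain from $s$ satisfies the maximum condition*

$$\sum_{j=1}^J\theta_j\langle p(t_j),v_j-\bar v_j\rangle\le0.\tag{5.2}$$

*For a.e. such $s$, the Euler–Lagrange inclusion also holds: $(\dot P(t_j))_{j=1}^J$ belongs to the convex hull of the vectors $(\alpha_j)_{j=1}^J$ for which there are $q_1,\dots,q_J$, with $q_{J+1}=0$, satisfying*

$$\big(\alpha_j,\,-\langle\ell,\bar v_j\rangle q_j,\ p(t_j)+q_{j+1}\big)\in N\big((\bar x(t_j),\bar v_{j-1},\bar v_j);\operatorname{gph}F\big).\tag{5.3}$$

*Finally, $H_m=H_{m-1}$, where $H_l$ is the maximum of $\sum_{j=1}^l\theta_j(\langle P(t_j),v_j\rangle-\kappa)$ over chains from $s^*$.*

**Proof.** We straighten the delay by a time transformation, as Brunner and Maset [5] do for delay equations, and then stack the steps as in Guinn [9].

We use the following case of [17, Theorem 8.4.1]. Suppose that $X$, defined on $[S,T]$ with $S<T$, locally minimizes a locally Lipschitzian function $g(S,X(S),T,X(T))$. The constraints are $\dot X\in\mathbf F(s,X)$ and $(S,X(S),T,X(T))\in C$, with $C$ closed. Let $\mathbf F$ be bounded with nonempty compact values, measurable in $s$, uniformly Lipschitzian in $X$, and continuous near $s=S,T$. Then there are $\lambda\ge0$ and an absolutely continuous $\mathbf p$, not both zero, such that

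$$\begin{gathered}\dot{\mathbf p}\in\operatorname{co}\{\alpha:(\alpha,\mathbf p)\in N((X,\dot X);\operatorname{gph}\mathbf F(s,\cdot))\}\quad\text{a.e.},\\ \langle\mathbf p,\dot X\rangle=H(s):=\max\langle\mathbf p(s),\mathbf F(s,X(s))\rangle\quad\text{a.e.},\\ (-H(S),\mathbf p(S),H(T),-\mathbf p(T))\in\lambda\partial g+N(\cdot\,;C).\end{gathered}\tag{5.4}$$

Put $L:=a-a_0$. Define $t(s)=s$ on $[a_0,a]$ and $\bar\tau(t(s))=t(s-L)$ afterward. Then $t(s^*+mL)=b$. Let $Y(s):=(t(s),\bar x(t(s)))$ for $s\ge a$, and $Y(s):=Y(a)$ for $s<a$. Set

$$X_j(s):=Y(s+jL),\qquad0\le j<m,\quad s\in[s^*,s^*+L].$$

These arcs solve the following ordinary differential inclusion. In each case, $v_j$ belongs to $F(\cdot,v_{j-1})$ evaluated at the space component of the arc that it drives.

- For $s<a$: $\dot X_0=0$, $v_0=c(s)$, and $\dot X_j=\theta_j(1,v_j)$ for $1\le j<m$.
- For $s>a$: $v_0=c(s-L)$ and $\dot X_{j-1}=\theta_j(1,v_j)$ for $1\le j\le m$.

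Minimize $\varphi(x_a,x_b)$ over solutions on $[S,T]$, with $S$ near $s^*$, subject to

$$T=S+L,\quad X_{j+1}(S)=X_j(T),\quad X_0(S)=(a,x_a),\quad X_{m-1}(T)=(b,x_b),\quad(x_a,x_b)\in\Omega.$$

Any feasible solution concatenates to a bi-Lipschitzian time $t(s)$ and an arc $x$. The identities $\theta_j\langle\ell,v_j\rangle=\theta_{j-1}$ and $\langle\ell,x_a\rangle=a_0$ give $\langle\ell,x(t(s))\rangle=t(s-L)$. Hence $x$ is feasible for (P). The transform of $\bar x$ is therefore optimal, and (5.4) applies.

The junction constraints make the adjoint arcs concatenate continuously. Their time components equal one constant $-\kappa$, because $\mathbf F$ does not depend on the time coordinates. The adjoint arc of $X_0$ is likewise constant for $s<a$. The space components, expressed in the original time, form $P$.

The last line of (5.4) gives the transversality condition and $H(S)=H(T)$, which is $H_{m-1}=H_m$. If $\lambda=0$ and $P=0$, then $\kappa\ne0$. This contradicts $H_{m-1}=H_m$, since every chain of length $m-1$ can be extended and $\theta_m>0$.

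By (5.1) and telescoping, the function maximized in (5.4) is

$$\mathcal H(v):=\sum_{j=1}^J\theta_j\big(\langle P(t_j),v_j\rangle-\kappa\big)=h(t_1)+\sum_{j=1}^J\theta_j\langle p(t_j),v_j-\bar v_j\rangle.$$

This proves (5.2) and shows that $\nabla_{v_j}\mathcal H(\bar v)=\bar\theta_jp(t_j)$.

Let $\mathcal G$ be the set of $(x_j,v_j)_{j=1}^J$ with $v_j\in F(x_j,v_{j-1})$, where $v_0$ is fixed. Apart from free and constant coordinates, $\operatorname{gph}\mathbf F(s,\cdot)$ is the image of $\mathcal G$ under the smooth embedding that replaces $(v_j)$ by $(\theta_j(1,v_j))$. Pulling back a normal in (5.4) gives a normal to $\mathcal G$ whose $v_j$ component is $\bar\theta_jp(t_j)$.

By the inverse image rule [16, Theorem 6.14], this normal is a sum of normals $(\alpha_j',\beta_j',\pi_j')$ to $\operatorname{gph}F$, placed in the coordinates $(x_j,v_{j-1},v_j)$. The rule requires that only zero normals can sum to zero. For Lipschitzian $F$, the equality $\pi_j'=0$ forces $\alpha_j'=\beta_j'=0$ [16, Theorem 9.40], so this requirement follows by descending induction from $j=J$. Thus

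$$\pi_j'+\beta_{j+1}'=\bar\theta_jp(t_j),\qquad\beta_{J+1}':=0.$$

Set $\alpha_j:=\alpha_j'/\bar\theta_j$ and $q_j:=-\beta_j'/\bar\theta_{j-1}$. Since $\frac d{ds}P(t_j)=\bar\theta_j\dot P(t_j)$, the first line of (5.4) yields the Euler–Lagrange inclusion with (5.3). ∎

## References

[1] A. Boccia and R.B. Vinter, The maximum principle for optimal control problems with time delays, *SIAM J. Control Optim.*, **55** (2017), 2905–2935.

[2] A. Bressan, Unique solutions for a class of discontinuous differential equations, *Proc. Amer. Math. Soc.*, **104** (1988), 772–778.

[3] A. Bressan, "Hyperbolic Systems of Conservation Laws", Oxford University Press, Oxford, 2000.

[4] A. Bressan and W. Shen, On discontinuous differential equations, in "Differential Inclusions and Optimal Control", Lecture Notes in Nonlinear Analysis 2, Toruń, 1998, pp. 73–87.

[5] H. Brunner and S. Maset, Time transformations for state-dependent delay differential equations, *Commun. Pure Appl. Anal.*, **9** (2010), 23–45.

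[6] V.V. Chistyakov and O.E. Galkin, On maps of bounded $p$-variation with $p>1$, *Positivity*, **2** (1998), 19–45.

[7] C.-H. Clerget and N. Petit, Optimal control of systems subject to input-dependent hydraulic delays, *IEEE Trans. Automat. Control*, **66** (2021), 245–260.

[8] R.D. Driver, A functional-differential system of neutral type arising in a two-body problem of classical electrodynamics, in "Nonlinear Differential Equations and Nonlinear Mechanics", Academic Press, New York, 1963, pp. 474–484.

[9] T. Guinn, Reduction of delayed optimal control problems to nondelayed problems, *J. Optim. Theory Appl.*, **18** (1976), 371–377.

[10] Z. Jackiewicz, A note on existence and uniqueness of solutions of neutral functional-differential equations with state-dependent delays, *Comment. Math. Univ. Carolin.*, **36** (1995), 15–17.

[11] Y. Jiang, C. Mendico, Y. Wei, F. Zeng and Z. Zheng, State-dependent delays in optimal control and Hamilton–Jacobi equations, preprint, arXiv:2609.27776, 2026.

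[12] G.A. Kent, A maximum principle for optimal control problems with neutral functional differential systems, *Bull. Amer. Math. Soc.*, **77** (1971), 565–570.

[13] T.K. Melikov, An analogue of Pontryagin's maximum principle in systems with neutral-type delay, *Comput. Math. Math. Phys.*, **36** (1996), 1541–1546.

[14] B.S. Mordukhovich and L. Wang, Optimal control of neutral functional-differential inclusions linear in velocities, *TEMA Tend. Mat. Apl. Comput.*, **5** (2004), 1–15.

[15] B.S. Mordukhovich and L. Wang, Optimal control of neutral functional-differential inclusions, *SIAM J. Control Optim.*, **43** (2004), 111–136.

[16] R.T. Rockafellar and R.J.-B. Wets, "Variational Analysis", Springer, Berlin, 1998.

[17] R.B. Vinter, "Optimal Control", Birkhäuser, Boston, 2000.

[18] J. Warga, Derivate containers, inverse functions, and controllability, in "Calculus of Variations and Control Theory", Academic Press, New York, 1976, pp. 13–46.

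[19] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.*, **67** (1936), 251–282.
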